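\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lse}{\operatorname{lse}}
\newcommand{\softmax}{\operatorname{softmax}}

\title{The Price of Privacy in Kickstarting Reinforcement Learning with Black-Box Teachers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trained teacher can spare a reinforcement learning student a search that is exponential in the horizon $H$, but its advice may expose its training data.
Privacy mechanisms that perturb the advice must stop when their budget runs out.
However, good actions are determined by the environment, so a mechanism that can also simulate the environment might not need a budget.
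We determine what it costs to go past the budget.
Suppose that each of $k$ black-box teachers is $\eta$-optimal at every state and that each answer may lose $\alpha=2^b\eta$ in value.
Adding noise yields roughly $(k\epsilon\alpha/\eta)^2$ answers with $(\epsilon,\delta)$-differential privacy.
For deterministic environments and teachers, a constant number of actions, and small $\delta$, we prove that the optimal number of simulator and teacher calls per answer beyond this point is $2^{\Theta(H/b)}$, until $b$ reaches the order of $\sqrt H$, where it becomes polynomial.
We highlight three consequences:
(i) for teachers of polynomial precision, no efficient mechanism substantially improves on adding noise,
(ii) at the optimal cost, a single teacher can give unlimited advice with $\epsilon=\delta=0$, and
(iii) logarithmically many teachers suffice for a privacy guarantee that assumes nothing about their quality.
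For stochastic environments and $b$ up to the order of $\sqrt H$, we obtain the same exponent up to logarithmic factors.
\end{abstract}

\section{Introduction}\label{sec:intro}
The behavior of a trained model can reveal the data on which it was trained \cite{shokri}, and reinforcement learning policies are no exception \cite{pan}.
This risk is acute in \textit{kickstarting} \cite{schmitt}, where a student consults a trained teacher at states of its own choosing throughout its training.
If the teacher was trained on medical records, then every consultation is a query on those records.

Gohari, Chen, Wu, Hale, and Topcu \cite{gohari} posed the problem of keeping the benefits of kickstarting while protecting the teacher's data.
In their formulation, there is one teacher, it is already trained, and the privacy mechanism may use only its outputs.
Their mechanism perturbs each output and stops giving useful advice when a privacy budget is spent.
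Its formal guarantee compares nearby observations under a fixed teacher, so it does not compare teachers trained on different data.

We ask whether the budget is necessary.
Reinforcement learning offers a reason to think that it is not.
A mechanism with a simulator can ignore the teacher, solve the environment by exhaustive search, and advise the student forever without leaking anything.
This takes $m^H$ simulated episodes for $m$ actions and horizon $H$, whereas following the teacher takes one.
The real question is therefore how much of the teacher's speed-up survives when the advice must hide the teacher.

We answer this question for $k\ge1$ teachers that are $\eta$-optimal at every state.
We allow each answer to lose $\alpha$ in value and call
\[
b:=\log_2(\alpha/\eta)
\]
the number of \textit{spare bits} of the teachers.
For this overview, let the environment and the teachers be deterministic, let $m$ be constant, and let $\alpha\le1/64$ and $\delta\ll\eta/(k\alpha)$.
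Up to a logarithmic factor, standard noise addition answers $N_0:=(k\epsilon\alpha/\eta)^2$ queries with $O(kH)$ calls each.

In the first contribution, we show that one teacher can be hidden completely at a cost of $2^{O(H/b)}\mathrm{poly}(H)$ calls per answer (Theorem \ref{thm:upper}).
We add rare random bonuses of geometrically decreasing sizes to the rewards and release the exact optimum of the perturbed problem.
This optimum does not depend on the teacher, who serves only to prune the search for it.
The guarantee is $\epsilon=\delta=0$ for any number of adaptive queries.
Once $b$ exceeds a constant multiple of $\sqrt H$, the cost becomes polynomial.

In the second contribution, we prove a matching lower bound (Theorem \ref{thm:lower}).
Every $(\epsilon,\delta)$-differentially private mechanism that answers more than a constant multiple of $N_0$ queries needs $2^{\Omega(H/b)-b}$ calls per answer, up to a constant factor.
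The bound holds for any way of aggregating the teachers and of checking them against the rewards.
Thus the cost jumps from polynomial to $2^{\Theta(H/b)}$ near $N_0$ queries, and perfect privacy changes only the constant in the exponent.
For example, if $\alpha/\eta$ is a fixed positive power of $H$, then going past the budget costs $2^{\Theta(H/\log H)}$ calls per answer.
Doing so in polynomial time takes $\Theta(\sqrt H)$ spare bits.

In the third contribution, we extend the upper bound to stochastic environments and teachers, losing logarithmic factors in the exponent (Theorem \ref{thm:stoch}).
None of our bounds depends on the number of states or on how the teachers were trained.

\section{Preliminaries}\label{sec:prelim}
In this section, we fix the notation, describe what a mechanism may access, and define privacy.

\subsection{Notation}
We write $[n]:=\{1,\dots,n\}$, and $\log$ is the natural logarithm.
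For $q\in\mathbb{R}^m$ and $\tau>0$, let $\lse_\tau(q):=\tau\log\sum_a e^{q_a/\tau}$, and let $\softmax_\tau(q)$ be the distribution on $[m]$ proportional to $e^{q_a/\tau}$.

\subsection{Problem Statement}
An environment is an episodic Markov decision process with a countable state space and $m\ge2$ actions.
Every state has a \textit{height} in $\{0,\dots,H\}$, every transition lowers the height by one, and the episode ends at height $0$.
The rewards $r(s,a)$ are non-negative and sum to at most $1$ along every trajectory.
We write $V^T,Q^T$ for the value functions of a policy $T$ and $V^*,Q^*$ for the optimal ones.
Throughout, $0<\eta<\alpha\le1$.

\begin{definition}[\textsc{$\eta$-optimal teacher}]
A policy $T$ is $\eta$-optimal if $V^T(s)\ge V^*(s)-\eta$ at every state $s$.
\end{definition}

A student submits $N$ states, possibly adaptively, and a mechanism answers each with an action.
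The \textit{loss} of the answer $a$ at the state $s$ is $V^*(s)-Q^*(s,a)$.
The mechanism knows the numerical parameters, may keep a memory, and learns about the environment and its teachers $T_1,\dots,T_k$ through \textit{calls}.
A simulator call at $(s,a)$ returns $r(s,a)$ and a sample of the next state.
A teacher call at $(i,s)$ returns the action distribution of $T_i$ at $s$.
The student sees only the answers.

We say that a mechanism has \textit{loss $\alpha$} and \textit{cost $C$} if, for every environment, all $\eta$-optimal teachers, and every student, the expected total loss is at most $N\alpha$ and the expected total number of calls is at most $NC$.
In the \textit{deterministic setting}, we restrict all of the definitions to deterministic transitions and deterministic teachers.

\subsection{Differential Privacy}
When the teachers are trained on disjoint parts of a dataset, changing one record changes one teacher.
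A mechanism that knows nothing about the training algorithm cannot predict how that teacher changes, which leads to the following definitions.

\begin{definition}[\textsc{adjacent teachers}]
Two $k$-tuples of teachers are adjacent if they differ in at most one entry.
\end{definition}

\begin{definition}[\textsc{$(\epsilon,\delta)$-differential privacy}]
A mechanism is $(\epsilon,\delta)$-differentially private if, for every environment, every student, and all adjacent tuples of $\eta$-optimal teachers, the resulting transcripts $W$ and $W'$ satisfy
\[
\mathbb{P}(W\in S)\le e^\epsilon\,\mathbb{P}(W'\in S)+\delta\qquad\text{for all sets }S.
\]
It is \emph{unconditionally} private if this also holds for teachers that are not $\eta$-optimal.
\end{definition}

The student may depend on the environment, so the guarantee holds against an attacker who knows the environment in full.
For $k=1$ and $\epsilon=\delta=0$, the definition says that all $\eta$-optimal teachers produce the same distribution of transcripts.

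\textbf{Remark.}
The baseline is noise addition.
In the deterministic setting, $2kmH$ calls compute the scores $\frac1k\sum_iQ^{T_i}(s,a)$, which lie within $\eta$ of $Q^*(s,a)$ and change by at most $\eta/k$ between adjacent tuples.
For $\epsilon\le1$ and $\delta\le1/2$, the exponential mechanism with advanced composition \cite{dworkroth} therefore has loss
\begin{equation}\label{eq:baseline}
\eta+O\left(\frac{\eta\log m\,\sqrt{N\log(1/\delta)}}{k\epsilon}\right).
\end{equation}

\section{Perfectly Private Teachers}\label{sec:upper}
In this section, we construct a mechanism whose answers do not depend on the teacher.
A first attempt is to release an optimal action sequence and to use the teacher to discard prefixes that are clearly worse than others.
This fails when exponentially many prefixes are within $\eta$ of the best, because any of them may hide the optimum.
We therefore give rare bonuses to random prefixes.
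If many prefixes are nearly tied, then some of them receive a bonus and eliminate the rest.
If few are nearly tied, then we can afford to keep them all.
Each bonus must outweigh all later ones, so each round of bonuses uses up two spare bits.

\begin{theorem}\label{thm:upper}
In the deterministic setting, the following mechanisms use one teacher and are $(0,0)$-differentially private for every $N$.
\begin{enumerate}
\item[(i)] There is a mechanism with loss $\alpha$ and cost $4H^2m^{4H/b+2}$. At a query $s$, it can release an entire action sequence whose return is at least $V^*(s)-\alpha$.
\item[(ii)] If $b\ge4\sqrt{H\log_2m}$, then there is a mechanism with loss $\alpha$ and cost $17H^2m^5$.
\end{enumerate}
\end{theorem}
\begin{proof}
We start with (i). Let
\[
J=\min\{\lfloor b/2\rfloor,H-1\},\qquad \ell=\left\lceil\frac{H}{J+1}\right\rceil,\qquad K=m^\ell,\qquad p=\frac1{2K},\qquad u_j=4^{J-j}\eta .
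\]
Note that $u_j=\eta+\sum_{i=j+1}^J3u_i$.
Fix a query $s$.
For $z\in[m]^{(J+1)\ell}$, let $\mathrm{ret}(z)$ be the return of playing $z$ from $s$, where actions after the end of the episode are ignored.
For every $j\in[J]$ and $x\in[m]^{j\ell}$, draw an independent \textit{mark} $\xi(x)\sim\mathrm{Bernoulli}(p)$, afresh for each query.
Define the perturbed return
\[
P(z)=\mathrm{ret}(z)+\sum_{j=1}^J3u_j\,\xi(z_1,\dots,z_{j\ell}).
\]
The mechanism releases the lexicographically first maximizer $z^*$ of $P$, or its first action.

The sequence $z^*$ is a function of the environment, the query, and the marks, so the mechanism is $(0,0)$-differentially private.
The bonuses are non-negative and sum to less than $u_0\le\alpha$.
Hence $\mathrm{ret}(z^*)\ge V^*(s)-\alpha$, and the first action of $z^*$ has loss at most $\alpha$.

We now compute $z^*$, drawing the marks only as needed.
For $x\in[m]^{j\ell}$, let $v(x)$ be the return of playing $x$ and then following the teacher, and let
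\[
S(x)=v(x)+\sum_{i=1}^j3u_i\,\xi(x_1,\dots,x_{i\ell}).
\]
Some completion of $x$ has return $v(x)$, and none has return above $v(x)+\eta$. Therefore,
\begin{equation}\label{eq:sandwich}
S(x)\le\max_{z\text{ extends }x}P(z)\le S(x)+u_j .
\end{equation}
Let $B_0$ contain the empty sequence.
For $j\in[J+1]$, let $C_j$ consist of all extensions of members of $B_{j-1}$ by $\ell$ actions, and for $j\in[J]$, let
\[
B_j=\Big\{x\in C_j: S(x)\ge\max_{y\in C_j}S(y)-u_j\Big\}.
\]
If $x^*\in C_j$ is a prefix of $z^*$, then \eqref{eq:sandwich} gives $S(x^*)+u_j\ge P(z^*)\ge S(y)$ for all $y\in C_j$, so $x^*\in B_j$.
By induction $z^*\in C_{J+1}$, and we find it by evaluating $P$ on $C_{J+1}$.

To bound $|B_j|$, condition on the marks of all sequences shorter than $j\ell$.
This fixes $C_j$ and the scores $S^-(x)=S(x)-3u_j\xi(x)$ on $C_j$.
Let $M$ be the largest of these scores, and let $L=\{x\in C_j:S^-(x)\ge M-u_j\}$.
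Because $\max S\ge M$, every unmarked member of $B_j$ lies in $L$.
If some member of $L$ is marked, then $\max S-u_j\ge M+u_j$, and $B_j$ has no unmarked member.
The conditional expectation of $|B_j|$ is thus at most
\[
p\,|C_j|+|L|(1-p)^{|L|}\le\frac{|B_{j-1}|}{2}+\frac1{ep}\le\frac{|B_{j-1}|}{2}+K .
\]
It follows that $\E|B_j|\le2K$ and $\E|C_j|\le2K^2$ for all $j$.
Evaluating a sequence takes at most $2H$ calls, so the cost is at most $4H(J+1)K^2$.
Since $J+1\le H$ and $\ell\le2H/b+1$, we conclude (i).
This bound on the cost does not use the quality of the teacher.

For (ii), let $w=\sqrt{\alpha\eta}=2^{-b/2}\alpha\le\alpha/2$.
For each action $a$, run (i) with loss $w$ at the successor of $(s,a)$, and let $Z_a$ be $r(s,a)$ plus the return of the resulting sequence.
Draw $U_1,\dots,U_m$ independently and uniformly from $[0,\alpha/2]$, and answer with the maximizer of $Z_a+U_a$.
The distribution of this answer does not depend on the teacher, and its loss is at most $w+\alpha/2\le\alpha$.

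The searches rarely have to be run.
Both $Z_a$ and $Q^T(s,a)$ lie in $[Q^*(s,a)-w,Q^*(s,a)]$.
If the maximizer of $Q^T(s,a)+U_a$ leads by more than $2w$, then it is the answer.
By a union bound over pairs of actions, this fails with probability at most $\binom m2\,8w/\alpha\le4m^22^{-b/2}$.
The cost is therefore at most
\[
2mH+4m^22^{-b/2}\cdot m\cdot4H^2m^{8H/b+2}.
\]
The assumption on $b$ gives $m^{8H/b}\le2^{b/2}$, and we conclude (ii).
\end{proof}

\textbf{Remark.}
Part (i) extends to a randomized teacher in a deterministic environment.
Let $v(x)$ be the best return among $n$ roll-outs.
By Markov's inequality, it is within $2\eta$ of the best completion except with probability $2^{-n}$.
With $2\eta$ in place of $\eta$ and $n=O(H\log m+\log(N/\delta))$, a union bound over all prefixes gives $(0,\delta)$-differential privacy at $n$ times the cost.

The privacy in Theorem \ref{thm:upper} relies on the teacher being $\eta$-optimal.
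A few more teachers remove this reliance.
Near-optimal teachers may disagree at every state, but with shared marks their searches all return the same answer.
We can then apply the stability-based aggregation of \cite{btt}.

\begin{corollary}\label{cor:ensemble}
Let $\epsilon,\delta\in(0,1]$ and $k\ge40\epsilon^{-1}\log(2N/\delta)$.
In the deterministic setting, there is an unconditionally $(\epsilon,\delta)$-differentially private mechanism with cost $4kH^2m^{4H/b+2}$.
If the teachers are $\eta$-optimal, then with probability at least $1-\delta$ all $N$ answers have loss at most $\alpha$.
\end{corollary}
\begin{proof}
At the $i$th query, run the search of Theorem \ref{thm:upper}(i) once per teacher with the same marks, and treat the resulting first actions as votes.
Let $d_i$ be the number of votes that differ from the plurality vote, with ties broken in a fixed order.
Draw $\theta\sim\mathrm{Lap}(2/\epsilon)$ once and $\theta_i\sim\mathrm{Lap}(4/\epsilon)$ for each query.
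If $d_i+\theta_i\ge k/4+\theta$, then halt and answer with a fixed action from then on.
Otherwise, release the plurality vote.

With probability at least $1-\delta$, we have $|\theta|+|\theta_i|\le6\epsilon^{-1}\log(2N/\delta)<k/4-1$ for all $i$.
For $\eta$-optimal teachers every $d_i$ is $0$, so on this event the mechanism never halts.

For privacy, fix the marks, the student's randomness, and two adjacent tuples.
Consider the two interactions in which the mechanism never halts, and let $i$ be the first round at which their plurality votes differ, or $i=\infty$ if there is none.
The queries agree up to and including round $i$, and the counts $d_1,d_2,\dots$ on these queries differ by at most $1$.
By the privacy of the AboveThreshold algorithm \cite[Theorem 3.23]{dworkroth}, the halting decisions in these rounds are $\epsilon$-differentially private.
These decisions determine the transcript, in the same way for both tuples, unless the mechanism passes round $i$ without halting.
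A vote shared by more than $k/2+1$ teachers wins under both tuples, so $d_i\ge k/2-1$ if $i$ is finite.
Hence round $i$ is passed with probability at most $\delta$.
\end{proof}

\section{The Cost of Exceeding the Privacy Budget}\label{sec:lower}
In this section, we show that a mechanism that substantially improves on \eqref{eq:baseline} must pay the cost in Theorem \ref{thm:upper}.

\begin{theorem}\label{thm:lower}
Let $\alpha\le1/64$, $\epsilon\le1$, $J=\lceil b\rceil+5$, and $H>J$. Suppose that
\begin{equation}\label{eq:beyond}
\frac{k\alpha}{\eta}\left(\frac{\epsilon}{\sqrt N}+\delta\right)\le\frac1{2000}.
\end{equation}
Then, in the deterministic setting, every $(\epsilon,\delta)$-differentially private mechanism with $k$ teachers and loss $\alpha$ has cost
\[
C\ge2^{-b-9}\,m^{\lfloor(H-1)/J\rfloor}.
\]
\end{theorem}

The proof uses a sequence of environments in which the optimal value climbs by $\eta$ at each step.
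Each step hides a slightly better reward at a random location.
The old teacher remains $\eta$-optimal, so an efficient mechanism does not notice the change.
The teacher then learns about the new reward, and a private mechanism may hardly react to that either.
Hiding each reward inside the previous one would give one step for each of $J$ segments of the horizon.
The following construction reuses the segments like the digits of a binary counter and gives $2^J-1$ steps.

Consider a complete $K$-ary tree with leaves at level $0$ and the root at level $J$.
Every internal node $v$ has a \textit{secret child} $\sigma(v)$, chosen uniformly and independently.
For a node $v$ at level $j$ and $0\le t<2^j$, we define a function $\rho_{v,t}$ on the leaves below $v$.
For a leaf, $\rho_{v,0}=0$.
For $j\ge1$ and $M=2^{j-1}$, on the leaves below a child $u$ of $v$, let
\begin{equation}\label{eq:ladder}
\rho_{v,t}=\begin{cases}
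\rho_{u,t}&\text{if }t<M,\\
\rho_{u,M-1}&\text{if }t\ge M\text{ and }u\ne\sigma(v),\\
M+\rho_{u,t-M}&\text{if }t\ge M\text{ and }u=\sigma(v).
\end{cases}
\end{equation}
We write $\rho_t$ for the function of the root.

\begin{lemma}\label{lem:ladder}
We have $\rho_0\equiv0$, $\rho_t\ge0$, and $\max\rho_t=t$.
For each $1\le t<2^J$, there is a set $A_t$ of nodes, all at one level that depends only on $t$, such that:
\begin{enumerate}
\item[(a)] $A_t$ is determined by the secret children at higher levels, and $\rho_{t-1}$ does not depend on $\sigma(v)$ for $v\in A_t$;
\item[(b)] below each child of a node in $A_t$, the maximum of $\rho_{t-1}$ is $t-1$;
\item[(c)] $\rho_t$ equals $t$ on every leaf below $\sigma(v)$ for $v\in A_t$, and equals $\rho_{t-1}$ elsewhere.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on the level of the root $v$.
The first three claims follow directly from \eqref{eq:ladder}.
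The level of $A_t$ will be one more than the number of trailing zeros in the binary expansion of $t$.

If $t<M$, let $A_t$ be the union of the corresponding sets of all children.
Both $\rho_{t-1}$ and $\rho_t$ are given by the first case of \eqref{eq:ladder}, so (a)--(c) are inherited.
If $t=M$, let $A_t=\{v\}$.
Below each child $u$ we have $\rho_{t-1}=\rho_{u,M-1}$, which has maximum $M-1$ and does not involve $\sigma(v)$.
The only change is below $\sigma(v)$, where $\rho_t=M+\rho_{\sigma(v),0}\equiv M$.
If $t>M$, let $A_t$ be the set that belongs to the child $\sigma(v)$ and the index $t-M$.
Nothing changes below the other children, and below $\sigma(v)$ the claims are inherited after adding $M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\ell=\lfloor(H-1)/J\rfloor$, $K=m^\ell$, and $R=2^J$, so that $32\alpha/\eta\le R\le64\alpha/\eta$.

\textit{Tasks.}
For $0\le t<R$, task $t$ is a deterministic environment whose states are the action histories from a start state of height $H$.
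The only reward is paid at the last step.
If the first action is $1$, then the next $J\ell$ actions select a leaf $x$ of the tree, and the reward is $\eta\rho_t(x)$.
After any other first action, the reward is $\eta(R-1)/2$.
All rewards are at most $R\eta\le1$.
Let $\pi_t$ be the optimal policy of task $t$ that breaks ties toward the smallest action, and let $\pi_{-1}=\pi_0$.

The policy $\pi_{t-1}$ is $\eta$-optimal in task $t$.
Indeed, inside a subtree changed by Lemma \ref{lem:ladder}(c) the reward is constant, so every policy is optimal there.
At any other state, the optimal value rises by at most $\eta$ by Lemma \ref{lem:ladder}(b), and the value of $\pi_{t-1}$ does not fall because $\rho_t\ge\rho_{t-1}$.

\textit{A random instance.}
The environment is a disjoint union of $N$ tasks, and the student asks once at the start state of each.
Independently for each $c\in[N]$, draw the secret children, draw the index $t_c$ uniformly from $\{0,\dots,R-1\}$, and declare $c$ \textit{plain} or \textit{mixed} with probability $1/2$ each.
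In a plain task, every teacher follows $\pi_{t_c}$.
In a mixed task, draw $p_c\in(0,1)$ from the arcsine density $c_0/\sqrt{p(1-p)}$, whose normalizing constant satisfies $c_0>0.3$.
Then draw independent bits $z_{1c},\dots,z_{kc}\sim\mathrm{Bernoulli}(p_c)$, and let teacher $i$ follow $\pi_{t_c}$ if $z_{ic}=1$ and $\pi_{t_c-1}$ otherwise.
All teachers are $\eta$-optimal.

Let $a_c=1$ if the answer in task $c$ is action $1$, and let $a_c=-1$ otherwise. Define
\[
f_c(t)=\E[a_c\mid c\text{ plain},\,t_c=t],\qquad g_c(t,p)=\E[a_c\mid c\text{ mixed},\,t_c=t,\,p_c=p].
\]
The answers depend on $p_c$ only through the bits, so $g_c(t,\cdot)$ is a polynomial, and $g_c(t,1)=f_c(t)$.
Let $q_c(t)$ be the expected number of calls made inside task $c$, given that $c$ is plain and $t_c=t$.
We write $f$, $g$, and $q$ for the averages over $c$.
Finally, let $\omega_t=4t(R-t)/R^2\in[0,1]$ and $d_t=t-(R-1)/2$.

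\textit{Step 1: accurate answers must change with $t$.}
The loss in task $c$ is $\frac\eta2(|d_{t_c}|-a_cd_{t_c})$.
Losses are non-negative and each task is plain with probability $1/2$, so
\[
\frac{\eta}{2R}\sum_{t=0}^{R-1}\big(|d_t|-f(t)d_t\big)\le2\alpha .
\]
Since $\sum_t|d_t|=R^2/4$ and $R\ge32\alpha/\eta$, we get $\sum_tf(t)d_t\ge R^2/8$.
We have $\omega_0=\omega_R=0$ and $\omega_t-\omega_{t+1}=8d_t/R^2$, so summation by parts gives
\begin{equation}\label{eq:step1}
\sum_{t=1}^{R-1}\omega_t\big(f(t)-f(t-1)\big)=\frac8{R^2}\sum_{t=0}^{R-1}f(t)d_t\ge1 .
\end{equation}

\textit{Step 2: the rewards explain little of the change.}
Fix $c$ and $t\ge1$.
In the experiments that define $f_c(t-1)$ and $g_c(t,0)$, every teacher follows $\pi_{t-1}$ in task $c$.
The experiments differ only in the rewards below $\sigma(v)$ for $v\in A_t$.
Run them with the same randomness, so that they agree until a call reads such a reward.
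In the first experiment, by Lemma \ref{lem:ladder}(a), the secret children of the nodes in $A_t$ are uniform given $A_t$ and the entire run.
The action history of a call passes through at most one node of $A_t$, and it continues to the secret child with probability at most $1/K$.
Therefore $|g_c(t,0)-f_c(t-1)|\le2q_c(t-1)/K$.
The bound on the cost gives $\sum_tq(t)\le2RC$.
Together with \eqref{eq:step1},
\begin{equation}\label{eq:step2}
\sum_{t=1}^{R-1}\omega_t\big(g(t,1)-g(t,0)\big)\ge1-\frac{4RC}{K}.
\end{equation}

\textit{Step 3: the teachers explain little of the change.}
We use the score of Tardos's fingerprinting code \cite{tardos}.
Let $\phi_{ic}=\omega_{t_c}(z_{ic}-p_c)/\sqrt{p_c(1-p_c)}$ if $c$ is mixed, let $\phi_{ic}=0$ otherwise, and let $Y_i=\sum_ca_c\phi_{ic}$.
Differentiating the distribution of the bits gives
\[
\frac{\partial g_c}{\partial p}(t,p)=\E\Big[a_c\sum_{i=1}^k\frac{z_{ic}-p}{p(1-p)}\;\Big|\;c\text{ mixed},\,t_c=t,\,p_c=p\Big].
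\]
Integrating against the arcsine density, we obtain
\begin{equation}\label{eq:step3}
\sum_{i=1}^k\E Y_i=\frac{c_0N}{2R}\sum_{t=1}^{R-1}\omega_t\big(g(t,1)-g(t,0)\big).
\end{equation}

Now replace teacher $i$ by the teacher that follows $\pi_{t_c-1}$ in every mixed task and $\pi_{t_c}$ in every plain task.
Let $a'_c$ be the resulting answers and let $Y'_i=\sum_ca'_c\phi_{ic}$.
Condition on the instance, and let $\Phi=\sum_c|\phi_{ic}|$, which bounds $|Y_i|$ and $|Y'_i|$.
Integrating the privacy guarantee over level sets shows that the positive and negative parts satisfy
\[
\E Y_i^+\le e^\epsilon\,\E(Y'_i)^++\delta\Phi,\qquad \E Y_i^-\ge e^{-\epsilon}\,\E(Y'_i)^--\delta\Phi .
\]
Since $\epsilon\le1$, it follows that $\E Y_i\le\E Y'_i+2\epsilon\,\E|Y'_i|+2\delta\Phi$.
We next average over the instance.
Given everything in it except the bits of teacher $i$, the variables $\phi_{i1},\dots,\phi_{iN}$ are independent of each other and of $a'$, with mean $0$ and variance at most $1$.
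Hence $\E Y'_i=0$, $\E|Y'_i|\le\sqrt N$, and $\E\Phi\le N$, so that $\E Y_i\le2\epsilon\sqrt N+2\delta N$.

Combining this bound with \eqref{eq:step2}, \eqref{eq:step3}, and \eqref{eq:beyond},
\[
1-\frac{4RC}{K}\le\frac{4Rk}{c_0}\left(\frac\epsilon{\sqrt N}+\delta\right)\le\frac{256}{0.3\cdot2000}<\frac12 .
\]
Thus $C\ge K/(8R)\ge2^{-b-9}K$.
\end{proof}

For constant $m$, Theorems \ref{thm:upper} and \ref{thm:lower} show that the optimal cost under \eqref{eq:beyond} is $2^{\Theta(H/b)}$ whenever $1\le b\le c\sqrt H$, for a small constant $c>0$.
Condition \eqref{eq:beyond} always holds when $\epsilon=\delta=0$, so a single perfectly private answer already has this cost.

\textbf{Remark.}
A single teacher that is optimal only at the start state cannot be hidden at less than the cost of exhaustive search.
Let $x$ and $y$ be uniformly random action sequences that begin with actions $1$ and $2$, respectively.
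Consider four experiments: only $x$ pays $1$ and the teacher plays $x$; both pay $1$ and the teacher plays $x$; both pay $1$ and the teacher plays $y$; only $y$ pays $1$ and the teacher plays $y$.
For $N=1$, the answers in consecutive experiments are within total variation distance $C/m^{H-1}$, $\epsilon+\delta$, and $C/m^{H-1}$.
If $\alpha\le0.1$, then the first and the last are at distance at least $0.8$.
Hence $\epsilon+\delta\le0.3$ forces $C\ge m^{H-1}/4$.

\section{Stochastic Environments}\label{sec:stoch}
In this section, we allow random transitions and a randomized teacher.
Theorem \ref{thm:lower} still applies, but rare bonuses no longer break ties, because the transitions average them out.
We replace them with entropy bonuses whose temperature grows geometrically from the end of the episode to its beginning.

\begin{theorem}\label{thm:stoch}
Let $\kappa=5+H\log m$, $\Lambda=16H\kappa$, and $\delta\in(0,1)$, and suppose that $\alpha/\eta\ge\Lambda$.
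For arbitrary environments, there is a $(0,\delta)$-differentially private mechanism with one teacher, loss $\alpha$, and cost
\[
\eta^{-2}\left(mH\log\frac{N}{\delta\eta}\right)^{O(1+H\log(mH)/b)}.
\]
\end{theorem}

For constant $m$ and $\alpha$, $b\le\sqrt H$, and $N/\delta\le2^H$, this cost is $2^{O(H\log^2H/b)}$, which matches Theorem \ref{thm:lower} up to a factor of $\log^2H$ in the exponent when $b\le c\sqrt H$.

We use two sampling lemmas, which we prove in the appendix.
The first combines the exponential Bernoulli race \cite{dughmi} with path sampling \cite{gelman}.

\begin{lemma}\label{lem:tilt}
Suppose that we can draw from a distribution $\nu$ on $[m]$ and, for each $a$, from a random variable $X_a\in[-w,w]$ with mean $x_a$.
Then we can draw exactly from the distribution proportional to $\nu(a)e^{x_a/\tau}$, using in expectation at most $e^{2w/\tau}$ draws from $\nu$ and $(2w/\tau)e^{2w/\tau}$ draws of the $X_a$.
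Within the same bounds, we can choose a random index $a$ such that one further draw of $X_a$ has mean $\tau\log\sum_a\nu(a)e^{x_a/\tau}$.
\end{lemma}

A \textit{$w$-estimator} of $x$ is a random variable with mean $x$ that always lies in $[x-w,x+w]$.
Given a parameter $n$, we \textit{sharpen} it by a factor $\gamma\ge1$ by averaging $\lceil n\gamma^2\rceil$ independent copies.

\begin{lemma}\label{lem:sharpen}
A $w$-estimator sharpened by $\gamma$ can be turned into a $(w/\gamma)$-estimator by modifying it on an event of probability at most $4\gamma e^{-n/2}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:stoch}]
Let $J=\lfloor\log(\alpha/\eta)/\log\Lambda\rfloor\ge1$, $\ell=\lceil H/J\rceil$, and $\tau_j=\eta\Lambda^{j-1}$.
Then $\ell=O(1+H\log(mH)/b)$.
\textit{Stage $j$} consists of the states with height in $((j-1)\ell,j\ell]$.
Let $F=0$ at height $0$, and for $s$ in stage $j$, let
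\[
Q_F(s,a)=r(s,a)+\E F(s'),\qquad F(s)=\lse_{\tau_j}Q_F(s,\cdot),\qquad \pi_F(\cdot\mid s)=\softmax_{\tau_j}Q_F(s,\cdot),
\]
where $s'$ is the next state.
The policy $\pi_F$ does not depend on the teacher.
We have $F\ge V^*$, and $F$ equals $V^{\pi_F}$ plus the expected sum of the entropies of $\pi_F$, each weighted by its temperature.
Hence $V^{\pi_F}\ge V^*-H\tau_J\log m\ge V^*-\alpha/2$.
It suffices to sample from $\pi_F(\cdot\mid s)$ within total variation distance $\zeta=\min\{\delta/(2N),\alpha/2\}$, with fresh randomness for each query.

We first analyze an ideal procedure in which every sharpened estimator is modified as in Lemma \ref{lem:sharpen}.
A roll-out of the teacher $T$ is a $1$-estimator of its value.
Sharpening by $1/\eta$ gives $\eta$-estimators of $V^T(s)$ and $Q^T(s,a)$ with $O(Hn/\eta^2)$ calls.

\textit{Step 1: solving one stage.}
Fix $j$ and write $\tau=\tau_j$.
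Define $G_j$ and $Q_{G_j}$ on stage $j$ by the same recursion as $F$, but starting from $G_j=V^T$ at height $(j-1)\ell$.
Then $V^T\le G_j\le V^*+\ell\tau\log m$, so $0\le G_j-V^T\le(1+H\log m)\tau$.
By induction on the height, we construct for every $s$ in stage $j$ a sampler for $\mu(\cdot\mid s)=\softmax_\tau Q_{G_j}(s,\cdot)$ and a random variable $Y_j(s)$ with
\[
\E Y_j(s)=G_j(s)-V^T(s),\qquad|Y_j(s)|\le\kappa\tau .
\]
At height $(j-1)\ell$, take $Y_j=0$.
For the inductive step, draw a next state $s'$ of $(s,a)$ and add $Y_j(s')$ to an $\eta$-estimator of $Q^T(s,a)$.
The sum is a $3\kappa\tau$-estimator of $Q_{G_j}(s,a)$, and sharpening by $3\kappa$ gives a $\tau$-estimator.
Draw one such estimate $y_a$ for each action.
Apply Lemma \ref{lem:tilt} with $\nu=\softmax_\tau(y)$, with $w=2\tau$, and with $X_a$ equal to a fresh estimate minus $y_a$.
The first part of the lemma samples from $\mu(\cdot\mid s)$.
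Adding $\lse_\tau(y)$ to the draw from the second part gives a $3\tau$-estimator of $G_j(s)$, because $|\lse_\tau(y)-G_j(s)|\le\tau$.
Subtracting an $\eta$-estimator of $V^T(s)$ gives $Y_j(s)$.

Each height uses $O(mn\kappa^2)$ draws from the next in expectation.
One draw from $\mu$ or of $Y_j$ therefore takes $\eta^{-2}(mHn)^{O(\ell)}$ calls in expectation.

\textit{Step 2: removing the teacher.}
For $s$ in stage $j$, let $x_a=Q_F(s,a)-Q_{G_j}(s,a)=\E[F(s')-G_j(s')]$. Then
\begin{equation}\label{eq:tilt}
\pi_F(a\mid s)\propto\mu(a\mid s)e^{x_a/\tau_j},\qquad F(s)-G_j(s)=\tau_j\log\sum_a\mu(a\mid s)e^{x_a/\tau_j}.
\end{equation}
By induction on the height, we construct a random variable $Z(s)$ with mean $F(s)-G_j(s)$ and $|Z(s)|\le w_j:=\kappa\sum_{i<j}\tau_i$.
Draw a next state $s'$ of $(s,a)$, and let
\[
X_a=\begin{cases}
0&\text{if $s'$ has height }0,\\
Z(s')&\text{if $s'$ is in stage }j,\\
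Z(s')+Y_{j-1}(s')&\text{if $s'$ is in stage }j-1.
\end{cases}
\]
In the last case $G_j(s')=V^T(s')$, so in all cases $\E X_a=x_a$.
Moreover, $|X_a|\le w_j\le2\kappa\tau_j/\Lambda=\tau_j/(8H)$.
By \eqref{eq:tilt}, Lemma \ref{lem:tilt} with $\nu=\mu(\cdot\mid s)$ and $w=\tau_j/(8H)$ gives both $Z(s)$ and an exact sample from $\pi_F(\cdot\mid s)$.
Since $Z(s)$ is a draw of some $X_a$, it satisfies $|Z(s)|\le w_j$.

Each application uses at most $1+e^{1/4}/(4H)\le1+1/H$ draws of the $X_a$ in expectation.
The expected number of applications at each height is therefore at most $(1+1/H)^H\le e$.
The procedure thus invokes Step 1 only $O(H)$ times in expectation, and its cost is $C=\eta^{-2}(mHn)^{O(\ell)}$.

\textit{Step 3: the actual mechanism.}
The mechanism omits the modifications of Lemma \ref{lem:sharpen} and clips $X_a$ to $[-w,w]$ whenever it applies Lemma \ref{lem:tilt}.
Clipping has no effect on the ideal procedure, and it ensures that the same bound on the cost holds for the actual one.
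The two procedures agree until the first modification.
Every sharpening makes a simulator call of its own and has $\gamma\le1/\eta$.
Hence they disagree with probability at most $4Ce^{-n/2}/\eta$.
Since $\ell\le H$, this is at most $\zeta$ when $n$ is a large constant times $(mH+\log(1/(\zeta\eta)))^2$, and the stated cost follows.
\end{proof}

\section{Conclusions and Discussions}
We determined how much of a black-box teacher's speed-up is compatible with privacy.
Within the usual budget, adding noise keeps the cost polynomial.
Past the budget, $b$ spare bits of precision divide the exponent of exhaustive search by $\Theta(b)$, and the same cost makes the advice perfectly private.
For teachers of polynomial precision, the decision in \cite{gohari} to stop advising at some point is therefore forced on every efficient mechanism that works in all environments.

Our upper bounds need a simulator that can be reset to visited states, and teachers that are near-optimal at every state.
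The remark in Section \ref{sec:lower} shows that optimality at the start state is not enough for one teacher.
The number of calls depends on the teacher, so it must be hidden from the student along with the calls themselves.
The lower bound concerns the worst case, and particular families of environments may admit cheaper mechanisms.
We have not determined the constant in the exponent, and we leave open the logarithmic gap in stochastic environments.

\section{Related Works}
In this section, we compare our results with earlier work and record the origins of the techniques.
The problem is due to \cite{gohari}.
We change the adjacency relationship from observations to teachers, and we give the mechanism a simulator.
Private reinforcement learning \cite{vietri,he} protects the episodes of the learner itself, and the work in \cite{sharma} protects a population of experts through the actions on which they agree.
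To our knowledge, the number of simulator calls needed to hide a trained teacher has not been studied.

Teacher ensembles \cite{pate} and private prediction \cite{dworkfeldman} answer about $(k\epsilon)^2$ queries by composition.
The works in \cite{btt,yan} answer many more by exploiting agreement among the teachers or a concept class of bounded VC dimension.
Near-optimality provides neither.
Corollary \ref{cor:ensemble} creates agreement through search, and Theorem \ref{thm:lower} shows that the search is unavoidable.
Step 3 of its proof is a standard fingerprinting argument \cite{tardos,buv,dssuv}.
The new ingredient is Lemma \ref{lem:ladder}, which makes that argument apply even though the correct answers are determined by an environment that the mechanism can query.
The conclusion resembles the cryptographic hardness of answering more than quadratically many counting queries \cite{ullman}.

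Outputs that hide which input produced them appear in private approximation \cite{halevi,beimel}, where lower bounds also proceed along chains of indistinguishable instances.
They also appear in replicable learning \cite{ilps} and in the removal of backdoors through random self-reducibility \cite{gsvv}.
Our random bonuses are in the spirit of the isolation lemma \cite{mvv}, and the lazy evaluation in Theorem \ref{thm:upper}(ii) is in the spirit of the winner gap of \cite{beier}.
Those works can solve the perturbed problem directly, whereas our teacher approximates only the unperturbed problem and has a fixed precision.

Finally, it is known that heuristic search can take exponential time with almost perfect heuristics \cite{helmert}.
Planning without a teacher is studied in \cite{kmn} and, with entropy regularization, in \cite{grill,meunier}.
Step 2 of Theorem \ref{thm:stoch} shares with \cite{grill} the idea of expanding the smooth Bellman operator around a coarse solution.
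The work in \cite{rohatgi} corrects an approximate \textit{regularized} value function under deterministic transitions.
A teacher that is near-optimal for the ordinary return does not supply such a function, because its values do not count the near-optimal continuations.

\section{Appendix}
\begin{proof}[Proof of Lemma \ref{lem:tilt}]
For $t\in[0,1]$, let $\nu_t(a)\propto\nu(a)e^{tx_a/\tau}$.
To draw from $\nu_t$, propose $a\sim\nu$ and run a $\mathrm{Poisson}(2tw/\tau)$ number of tests.
Each test draws a fresh $X_a$ and fails with probability $(w-X_a)/(2w)$.
Accept $a$ if no test fails, and otherwise start again.
The number of failed tests is Poisson with mean $t(w-x_a)/\tau$.
The proposal is thus accepted with probability $e^{-t(w-x_a)/\tau}\ge e^{-2w/\tau}$, and the accepted index has distribution $\nu_t$.
The bounds on the numbers of draws follow from Wald's identity.
Taking $t=1$ proves the first claim.

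For the second claim, let $\psi(t)=\tau\log\sum_a\nu(a)e^{tx_a/\tau}$, so that $\psi(0)=0$ and $\psi'(t)=\sum_a\nu_t(a)x_a$.
Draw $t$ uniformly from $[0,1]$ and then $a\sim\nu_t$.
A fresh draw of $X_a$ has mean $\int_0^1\psi'(t)\,\mathrm{d}t=\psi(1)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sharpen}]
Let $x$ be the mean.
By Hoeffding's inequality, the average differs from $x$ by more than $w/\gamma$ with probability at most $2e^{-n/2}$.
Replace it by $x$ on that event.
The result has mean $x+\beta$ with $|\beta|\le2we^{-n/2}$.
Independently, with probability $|\beta|/(|\beta|+w/\gamma)\le2\gamma e^{-n/2}$, replace the result by $x-\operatorname{sign}(\beta)\,w/\gamma$.
This restores the mean $x$, and the total probability of a replacement is at most $4\gamma e^{-n/2}$.
\end{proof}

\end{document}
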